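# A Critical Input Dimension for Weak-to-Strong Generalization in Random Feature Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that interpolates noisy data can be a poor predictor and still be a good source of labels. Wu, Chen, Misiakiewicz and Mondelli (2026) found this in random feature ridge regression: under a concentration assumption on the eigenfunctions, a teacher whose error does not decay can train a minimax-optimal student. Their scaling laws depend on the task only through its source and capacity exponents. We ask whether the input dimension $d$ matters once these exponents are fixed, and we prove that it does. For wide stationary models on the $d$-dimensional torus with mean-square differentiable features, including ReLU features, a ridgeless teacher trains a minimax-optimal ridge student **if and only if $d\ge 3$**. For $d=2$, the teacher's $n$ labels are worth only $n/\log n$ to the student. For $d=1$, no ridge student is consistent. With a small teacher ridge, the case $d=1$ gives new scaling laws in which the teacher's error grows polynomially while the student's error decays polynomially. The main technical result is a two-sided bound on the noise that the teacher passes to each Fourier mode.

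## 1 Introduction

Labels produced by one model are now routinely used to train another. In weak-to-strong generalization (W2SG), the second model ends up more accurate than the first (Burns et al., 2024). Wu et al. (2026) showed that for random feature ridge regression (RFRR) the gain can change the exponent of the scaling law. In their most extreme regime, the teacher essentially interpolates $n$ noisy labels and its test error stays of order one, yet a tuned student attains the minimax rate for $n$ samples.

That analysis uses a deterministic equivalent, which depends on the kernel eigenvalues and the target coefficients. The geometry of the inputs does not appear in it. An interpolating teacher, however, must react to every pair of inputs that happen to lie close together, and the number of such pairs depends on the dimension. This suggests a question: *with the source and capacity exponents fixed, does the input dimension decide whether an interpolating teacher can teach?*

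We answer it for stationary feature maps on the torus, with no concentration assumption. Our contributions are the following.

- We determine the order of the noise variance in each low-frequency coefficient of the teacher (Theorem 1). It is $\Gamma/n$, for an explicit factor $\Gamma$ governed by close pairs of inputs.
- We deduce that the teacher's error has order $\Gamma$ (Theorem 2), and that a tuned student attains the minimax rate for $n/\Gamma$ samples. No choice of student width, sample size, ridge or stationary feature map does better (Theorem 3).
- We compare these laws with the deterministic equivalent. For ridgeless teachers with differentiable features, they agree exactly when $d\ge3$ (Corollary 1). For $d=1$, even the exponent differs (Corollary 2).

Overall, *(i)* the phenomenon found by Wu et al. holds for concrete features in every dimension $d\ge3$; *(ii)* source and capacity do not determine the student's scaling law; and *(iii)* a vanishing teacher ridge, too small to make the teacher consistent, repairs the low-dimensional cases.

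## 2 Related work

**Weak-to-strong generalization.** The closest work is Wu et al. (2026), which builds on the one-stage theory of Defilippis et al. (2024). Two-stage linear models are studied by Ildiz et al. (2025), Moniri and Hassani (2025), Dang et al. (2026), and Zeinalpour and Najafi (2026). Medvedev et al. (2025) and Oliveira and Paquette (2026) treat ReLU networks whose teachers are limited by their width. To our knowledge, no earlier work determines what a student learns from a noise-interpolating teacher with a concrete kernel in fixed dimension.

**Kernel interpolation in fixed dimension.** Minimum-norm Sobolev interpolants are inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023; Karhadkar et al., 2026). Mallinar et al. (2022) predict a bounded error for power-law spectra from a Gaussian heuristic. Beaglehole et al. (2023) analyze inputs on a grid. For random inputs, Barzilai and Shamir (2024) obtain nearly bounded errors when the spectrum decays very slowly. Theorem 2 confirms the prediction of a bounded error for $d\ge3$ and refutes it for differentiable features in $d\le2$.

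The idea that close inputs produce heavy-tailed spikes appears in Joshi et al. (2024), for univariate minimum-norm ReLU networks. Zhu and Lu (2026) study heavy tails of linear interpolators. These results concern the interpolant's total error. They do not say how much of it lies in the few low frequencies that a student keeps.

**Scattered data approximation.** A Fourier coefficient of the teacher is a kernel quadrature rule, and its variance is the squared norm of the quadrature weights. Karvonen et al. (2019) study the size of such weights. Krieg and Sonnleitner (2024) show that random nodes give quadrature errors of optimal order, and our Lemma 2 is a version of their argument. The Gaussian process update formulas and the use of bump functions to bound a posterior variance are classical. The new steps are Proposition 1 and Lemma 4.

## 3 Setting

Inputs are uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d$ fixed. Write $e_k(x)=e^{2\pi ik\cdot x}$, $u[k]=\int u\,\overline{e_k}$ and $\langle k\rangle=1+|k|$.

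**Random Feature Ridge Regression (RFRR).** The model is $f=p^{-1/2}\sum_{j\le p}a_j\varphi(\cdot\,;w_j)$ with i.i.d. weights $w_j$. It is trained by minimizing $\sum_i(y_i-f(x_i))^2+\lambda\|a\|_2^2$. The kernel limit $p=\infty$ is kernel ridge regression with $K(x,x')=\mathbb E[\varphi(x;w)\varphi(x';w)]$.

**Assumption 1 (Source and capacity).** The real process $\varphi(\cdot\,;w)$ has a translation-invariant law and finite fourth moments. The kernel $K(x,x')=\sum_k\sigma_ke_k(x-x')$ and the real target $f_*=\sum_k\beta_ke_k$ satisfy
$$\sigma_k\asymp\langle k\rangle^{-\alpha d},\qquad |\beta_k|^2\asymp\langle k\rangle^{-(1+2\alpha r)d},\qquad \alpha>1,\quad \tfrac1{2\alpha}<r<1 .$$

After sorting by frequency, the $j$-th eigenvalue has order $j^{-\alpha}$ and the $j$-th squared coefficient has order $j^{-1-2\alpha r}$, as in Wu et al. The lower bound on $r$ makes $f_*$ continuous. The minimax exponent is (Caponnetto and De Vito, 2007)
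$$\gamma_*=\frac{2\alpha r}{1+2\alpha r}.$$

Put $s=\alpha d/2$ and $\nu=s-d/2$. The reproducing kernel Hilbert space is the Sobolev space $H^s$. We call the features *differentiable* if $\mathbb E\|\nabla\varphi\|_{L^2}^2<\infty$, which is equivalent to $\nu>1$.

Random Fourier features realize every pair $(\alpha,d)$. Another example is the ReLU feature $(v\cdot\iota(x)+b)_+$. Here $\iota$ is the standard embedding of $\mathbb T^d$ inside the unit ball of $\mathbb R^{2d}$, $v$ is uniform on the sphere, and $b$ is uniform on $[-1,1]$. On the ball, this kernel has Sobolev order $(2d+3)/2$ (Bach, 2023). The trace theorem then gives $\nu=3/2$ and $\alpha=1+3/d$.

**Teacher.** The teacher sees $n$ i.i.d. inputs $X=\{x_1,\dots,x_n\}$ and labels $y_i=f_*(x_i)+\varepsilon_i$. The noise is i.i.d. $\mathcal N(0,\tau^2)$ with $\tau>0$ fixed. Its ridge satisfies
$$0\le\lambda\le n^{1-\alpha}.$$
For a wide teacher this is the regime $z_{\mathsf t}=1$ of Wu et al., in which the teacher's error does not decay. In the kernel limit,
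$$\hat f_{\mathsf t}=\sum_iy_iL_i,\qquad (L_i(x))_{i\le n}=(K(X,X)+\lambda I)^{-1}K(X,x).$$

**Student.** The student runs RFRR with width $p_{\mathsf s}$ and ridge $\lambda_{\mathsf s}>0$ on $n_{\mathsf s}$ fresh inputs labeled by $\hat f_{\mathsf t}$. The test errors are
$$\mathcal R_{\mathsf t}=\mathbb E\big[\|\hat f_{\mathsf t}-f_*\|_{L^2}^2\mid X\big],\qquad \mathcal R_{\mathsf s}=\mathbb E\big[\|\hat f_{\mathsf s}-f_*\|_{L^2}^2\mid X\big].$$
For a teacher of finite width we also condition on its features.

Our lower bounds cover a larger class. Call a student *stationary linear* if the mean of $\hat f_{\mathsf s}[k]$ over the student's own randomness equals $\kappa_k\hat f_{\mathsf t}[k]$. The numbers $\kappa_k$ may depend on $X$ and $f_*$, but not on the noise.

Every RFRR student with stationary features is in this class. Its mean is a bounded linear operator on $L^2$ that commutes with translations, and is therefore a Fourier multiplier. The same holds for early-stopped gradient flow and for chains of independent students.

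**Conventions.** Constants never depend on $n$, $\lambda$ or $k$, and $n$ is sufficiently large. We write $Y=O_P(b)$ if, for each $\eta>0$, we have $|Y|\le C_\eta b$ with probability at least $1-\eta$.

## 4 Noise in the teacher's coefficients

In the kernel limit, the variance of $\hat f_{\mathsf t}[k]$ given $X$ is $\tau^2V_k$, where
$$V_k=\sum_{i\le n}|L_i[k]|^2 .$$
For comparison, the empirical average $n^{-1}\sum_iy_i\overline{e_k(x_i)}$ has conditional variance $\tau^2/n$.

**Definition 1 (Inflation factor).** Let $\delta=\max\{(\lambda n^{\alpha-1})^{1/2},\,n^{-1/d}\}$ and
$$\Gamma=\begin{cases}1,& d\ge3\ \text{ or }\ \alpha<2,\\ \log(e/\delta),& d=2,\ \alpha>2,\\ 1/\delta,& d=1,\ \alpha>3.\end{cases}$$
Let $\bar\Gamma=\Gamma$, except that $\bar\Gamma=\Gamma\log^{2\lceil\nu\rceil}(e/\delta)$ when $d=1$ and $\alpha\ge5$.

All results below assume Assumption 1 and one of these three cases. Together, the cases cover all differentiable features. For ReLU features, $\bar\Gamma=\Gamma$ in every dimension.

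**Theorem 1.** *Let $\omega_k=\min\{1,n^\alpha\sigma_k\}$.*

*(a) For each $\eta>0$ there is an event $\Omega$, determined by $X$ and of probability at least $1-\eta$, such that*
$$\mathbb E[V_k\mathbf 1_\Omega]\le C_\eta\,\bar\Gamma\,\omega_k/n\qquad\text{for all }k.$$
*If $d\ge3$ or $\alpha<2$, then $\mathbb EV_k\le C\omega_k/n$.*

*(b) There is $c>0$ such that $\mathbb P(V_k\ge c\,\Gamma/n)\ge c$ for all $|k|\le cn^{1/d}$.*

The proof is in Appendices A and B.

**Discussion.** The following heuristic explains $\Gamma$. Let $h=n^{-1/d}$ be the typical spacing. Two inputs at distance $th$ with different noise force a slope of order $1/(th)$. A differentiable interpolant keeps that slope over a distance of order $h$. The resulting spike has height $1/t$ and volume $1/n$, so it should add $(nt)^{-2}$ to $V_k$.

There are about $nt^{d-1}dt$ such pairs. Below $t=\delta$, either the ridge suppresses the spike or no pair exists. This suggests
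$$nV_k\approx1+\int_\delta^1t^{d-3}\,dt,$$
which stays bounded as $\delta\to0$ exactly when $d\ge3$.

A proof must settle two points. First, the teacher is a global function of the sample, so the other inputs could amplify a spike. Proposition 1 excludes this by resampling the inputs in a ball of random radius. Second, the two lobes of a spike have opposite signs and could cancel in every low frequency. Lemma 4 excludes this.

## 5 Scaling laws for the test error

Theorems 2 and 3 hold in the kernel limit. They also hold for finite widths $p_{\mathsf t}\ge n^{C_0}$ and, in Theorem 3(a), $p_{\mathsf s}\ge n_{\mathsf s}^{C_0}$, where $C_0$ is a sufficiently large constant.

**Theorem 2 (Teacher scaling law).** *We have $\mathcal R_{\mathsf t}=O_P(\bar\Gamma)$ and $\mathbb P(\mathcal R_{\mathsf t}\ge c\,\Gamma)\ge c$.*

**Theorem 3 (Student scaling law).**

*(a) The RFRR student with feature map $\varphi$, any $n_{\mathsf s}\ge n$, and $\lambda_{\mathsf s}=n_{\mathsf s}(\bar\Gamma/n)^{\alpha/(1+2\alpha r)}$ satisfies*
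$$\mathcal R_{\mathsf s}=O_P\big((\bar\Gamma/n)^{\gamma_*}\big).$$

*(b) With probability at least $c$, all stationary linear students simultaneously satisfy*
$$\mathcal R_{\mathsf s}\ge c\,(\Gamma/n)^{\gamma_*}.$$

The proofs are in Appendix C. In words, the student's effective sample size is the number of true labels divided by the teacher's test error.

### 5.1 Weak-to-Strong Generalization

Below, "order" means an upper bound in $O_P$ together with a lower bound that holds with probability at least $c$. For $d=1$ and $\alpha\ge5$, orders are up to logarithmic factors. Both corollaries follow by substituting the value of $\delta$.

**Corollary 1 (Critical dimension).** *Let the features be differentiable and let $\lambda=0$. The errors have the following orders.*

| Input dimension | Teacher | Best stationary linear student |
|---|---|---|
| $d=1$ | $n$ | $1$ |
| $d=2$ | $\log n$ | $(\log n/n)^{\gamma_*}$ |
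| $d\ge3$ | $1$ | $n^{-\gamma_*}$ |

*In particular, some RFRR student has $\mathcal R_{\mathsf s}=O_P(n^{-\gamma_*})$ if and only if $d\ge3$.*

**Corollary 2 (Scaling laws for $d=1$).** *Let $d=1$, $\alpha>3$ and $\lambda=n^{-\gamma_\lambda}$, with $\alpha-1\le\gamma_\lambda\le\alpha+1$. The errors of the teacher and of the best stationary linear student have respective orders*
$$n^{(\gamma_\lambda-\alpha+1)/2}\qquad\text{and}\qquad n^{-\gamma_*(\alpha+1-\gamma_\lambda)/2}.$$

In the interior of this range, the teacher's error diverges polynomially and the student's error vanishes polynomially. At the endpoint $\lambda=n^{1-\alpha}$ we have $\bar\Gamma=1$ in every dimension. The teacher is then inconsistent and the student is minimax optimal.

**Discussion.** For any fixed $\alpha>3$ and $r$, all three rows of Corollary 1 occur with the same source and capacity exponents. The scaling laws of Wu et al. (2026, Theorems 3 and 4) give the last row for every $\gamma_\lambda\ge\alpha-1$.

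This does not contradict their theorems. Their concentration assumption would make every trigonometric polynomial sub-Gaussian at the scale of its $L^2$ norm, which fails for Dirichlet kernels. Our results show how far their conclusion extends without that assumption.

Some restriction on the student is necessary in Theorem 3(b). In the kernel limit, $\hat f_{\mathsf t}=\sum_ic_iK(\cdot,x_i)$, and almost surely all $c_i\neq0$. Exact deconvolution therefore recovers each $x_i$ and each $y_i=\hat f_{\mathsf t}(x_i)+\lambda c_i$.

## 6 Conclusion

An interpolating teacher with concrete features can train a minimax-optimal ridge student. For differentiable features, this happens exactly above dimension two. In lower dimension, close pairs of inputs reduce the effective sample size by a factor that the source and capacity exponents do not detect.

Several points remain open. We do not treat the non-differentiable cases $d=1$, $2\le\alpha\le3$ and $d=2$, $\alpha=2$. Our lower bounds hold with constant probability, and the widths we require are polynomial but not sharp. It would also be interesting to know whether a student with a robust loss recovers the minimax rate for $d\le2$.

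## Notation

Let $h=n^{-1/d}$, so that $\lambda\le h^{2\nu}$ and $\omega_k=\min\{1,\sigma_kh^{-2s}\}$. A *sample* is a set of i.i.d. uniform points. We write $X\cup z$ for $X\cup\{z\}$. Fix a smooth $\psi\ge0$, supported in the open unit ball, with $\psi(0)=1$.

We take $\lambda>0$ in the proofs. The Gram matrix is almost surely invertible, so each $L_i$ is continuous at $\lambda=0$. The constants and the event $\Omega$ do not depend on $\lambda$, and $\Gamma$ is constant for small $\lambda$. Hence Theorem 1 and inequality (10) below pass to the limit $\lambda=0$.

## A Proof of Theorem 1(a): Upper bound on the noise

### A.1 Variational identities

Let $\mathcal H$ be the space of complex functions with $\|u\|_{\mathcal H}^2=\sum_l|u[l]|^2/\sigma_l<\infty$. For a finite set $X$, define
$$\langle u,v\rangle_X=\langle u,v\rangle_{\mathcal H}+\lambda^{-1}\sum_{x\in X}u(x)\overline{v(x)} .$$
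Let $C_X$ be the reproducing kernel of this inner product. Thus $C_X(z,z)=\sup_u|u(z)|^2/\|u\|_X^2$.

Fix $k$. Define $R_X$ by $u[k]=\langle u,R_X\rangle_X$, and put $q_X(x)=R_X(x)/\lambda$ for $x\in X$. Then
$$u[k]=\langle u,R_X\rangle_{\mathcal H}+\sum_{x\in X}u(x)\overline{q_X(x)}\qquad(u\in\mathcal H).\tag{1}$$
The teacher satisfies $\langle\hat f_{\mathsf t},u\rangle_X=\lambda^{-1}\sum_iy_i\overline{u(x_i)}$. Taking $u=R_X$ gives $L_i[k]=\overline{q_X(x_i)}$, so $V_k=\sum_i|q_X(x_i)|^2$.

The energy
$$\mathcal E(X)=\|R_X\|_X^2=R_X[k]=\sup_u\frac{|u[k]|^2}{\|u\|_X^2}=\max_u\big\{2\operatorname{Re}u[k]-\|u\|_X^2\big\}$$
decreases when points are added. For $Y$ disjoint from $X$, the definitions give
$$R_X=R_{X\cup Y}+\sum_{y\in Y}q_{X\cup Y}(y)\,C_X(\cdot,y).\tag{2}$$
Put $P(z,X)=\lambda+C_X(z,z)$ and $\Delta(z,X)=\mathcal E(X)-\mathcal E(X\cup z)$. Take $Y=\{z\}$ in (2). Evaluating at $z$, and then taking the $k$-th coefficient, gives
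$$q_{X\cup z}(z)=\frac{R_X(z)}{P(z,X)},\qquad |q_{X\cup z}(z)|^2=\frac{\Delta(z,X)}{P(z,X)}.\tag{3}$$

### A.2 Local inequalities

Let $0<\rho\le1/16$ and $B=B(z,2\rho)$. Write $|u|_{s,B}$ for the Sobolev–Slobodeckij seminorm of order $s$ on $B$, and set
$$\ell_X(u)^2=|u|_{s,B}^2+\lambda^{-1}\sum_{x\in X\cap B}|u(x)|^2 .$$
This seminorm depends on $(z,\rho)$. By restriction and by Fubini's theorem, respectively,
$$\ell_X(u)\lesssim\|u\|_X,\qquad\int\ell_X(u)^2\,dz\lesssim\rho^d\|u\|_X^2.\tag{4}$$

We use three standard facts.

- *Scaling.* If $\tilde v$ is supported in $B(0,4)$, then $\|\tilde v((\cdot-z)/\rho)\|_{\mathcal H}\lesssim\rho^{-\nu}\|\tilde v\|_{H^s(\mathbb R^d)}$.
- *Friedrichs' inequality.* If $v$ is supported in $\bar B$, then $\|v\|_{L^2}\lesssim\rho^s\|v\|_{\mathcal H}$.
- *Bramble–Hilbert lemma* (Dupont and Scott, 1980). On a fixed ball, $\inf_{\deg p<s}\|v-p\|_{H^s}\lesssim|v|_s$.

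Choose finitely many points in the annulus $\{1<|x|<2\}$ on which no nonzero polynomial of degree less than $s$ vanishes. Take disjoint balls $U_1,\dots,U_Q$ around them, inside the annulus. If these balls are small enough, then $\|p\|_{H^s(B(0,2))}\lesssim\max_l|p(\zeta_l)|$ for all such polynomials and all choices $\zeta_l\in U_l$.

Say that $X$ *surrounds* $(z,\rho)$ if it meets every set $z+\rho U_l$. Let $\chi$ be a rescaled smooth cutoff with values in $[0,1]$, equal to $1$ on $B(z,\rho)$ and supported in $B$. When $\nu>1$, fix $0<\theta<\min\{1,\nu-1\}$.

**Lemma 1.** *If $\rho\ge h$ and $X$ surrounds $(z,\rho)$, then*
$$\sup_B|u|\lesssim\rho^\nu\ell_X(u),\qquad\|\chi u\|_X\lesssim\ell_X(u).$$
*If $\nu>1$, then also $\sup_B|\nabla u|\lesssim\rho^{\nu-1}\ell_X(u)$ and $[\nabla u]_{C^\theta(B)}\lesssim\rho^{\nu-1-\theta}\ell_X(u)$.*

*Proof.* Let $\tilde u=u(z+\rho\,\cdot)$, and let $\zeta_l\in U_l$ be rescaled points of $X$. The Bramble–Hilbert lemma, the embedding $H^s\subset C^0$ and the choice of the $U_l$ give
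$$\|\tilde u\|_{H^s(B(0,2))}^2\lesssim|\tilde u|_s^2+\sum_l|\tilde u(\zeta_l)|^2\le\rho^{2\nu}\ell_X(u)^2 .$$
The last step uses $\lambda\le\rho^{2\nu}$. The claims follow from Sobolev embedding and scaling. ∎

Let $\rho_j=2^jh$, and let $j_*$ be the first index with $\rho_{j_*}>1/16$. Define $J=J(z,X)$ as the first $j<j_*$ such that $X$ surrounds $(z,\rho_j)$, and set $J=j_*$ if there is none. For a sample of size at least $n/4$, a union bound over the $U_l$ gives
$$\mathbb P(J\ge j)\le C\exp(-c\,2^{jd}).\tag{5}$$
We also have $P(z,X)\lesssim\rho_J^{2\nu}$. This follows from Lemma 1 when $J<j_*$, and from $\|u\|_\infty\lesssim\|u\|_{\mathcal H}$ when $J=j_*$.

**Lemma 2.** *There is a quantity $S_X$, independent of $\lambda$, such that $\|u\|_{L^1}\le S_X\|u\|_X$ for all $u$. For samples of size at least $n/4$, it satisfies $\mathbb ES_X^2\lesssim h^{2s}$. Consequently,*
$$\mathcal E(X)\le\min\{S_X^2,\sigma_k\},\qquad\mathbb E\,\mathcal E(X)\lesssim h^{2s}\omega_k.$$

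*Proof.* Let $W_j=\{z:J(z,X)=j\}$. For $j<j_*$, Lemma 1, Cauchy–Schwarz and (4) give
$$\int_{W_j}|u|\lesssim\rho_j^s|W_j|^{1/2}\|u\|_X.$$
For $j=j_*$ this bound is immediate. Take $S_X=C\sum_j\rho_j^s|W_j|^{1/2}$, and apply Minkowski's inequality and (5). Finally, $|u[k]|\le\min\{\|u\|_{L^1},\sigma_k^{1/2}\|u\|_{\mathcal H}\}$. ∎

### A.3 Resampling a ball

Let $\Pi_B$ be the orthogonal projection in $\mathcal H$ onto the functions supported in $\bar B$. Define the local energy
$$F(X)=\ell_X(R_X)^2+\|\Pi_BR_X\|_{\mathcal H}^2+\|\Pi_B(\sigma_ke_k)\|_{\mathcal H}^2 .$$

**Lemma 3.** *Let $h\le\rho\le1/16$.*

*(i) Suppose that $Z$ is disjoint from $B(z,\rho)$ and surrounds $(z,\rho)$. For any two finite sets $Y,Y'\subset B(z,\rho)$,*
$$\mathcal E(Z)-\mathcal E(Z\cup Y)\lesssim\ell_Z(R_Z)^2\lesssim F(Z\cup Y').$$

*(ii) For a sample $X$ of size at least $n/4$, we have $\mathbb EF(X)\lesssim\rho^{2s+d}\omega_k$.*

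*Proof.* (i) The function $(1-\chi)R_Z$ vanishes on $Y$. Testing the maximum formula with it gives
$$\mathcal E(Z\cup Y)\ge\mathcal E(Z)-\|\chi R_Z\|_Z^2.$$
Lemma 1 now yields the first inequality.

For the second, let $R'=R_{Z\cup Y'}$ and $v=R_Z-R'$. By (2), $v$ is orthogonal in $\langle\cdot,\cdot\rangle_Z$ to every function vanishing on $Y'$, and in particular to $(1-\chi)v$. Hence
$$\|v\|_Z^2=\langle\chi v,v\rangle_Z=\langle\chi v,\sigma_ke_k-R'\rangle_{\mathcal H}-\lambda^{-1}\sum_{x\in Z\cap B}(\chi v)(x)\overline{R'(x)}\lesssim\|\chi v\|_Z\,F(Z\cup Y')^{1/2}.$$
Lemma 1 and (4) give $\|\chi v\|_Z\lesssim\|v\|_Z$. Therefore $\|v\|_Z^2\lesssim F(Z\cup Y')$. Conclude with $\ell_Z(R_Z)\le\ell_Z(R')+C\|v\|_Z$.

(ii) For $g\in\mathcal H$, let $G$ be the distribution with coefficients $G[l]=g[l]/\sigma_l$. Let $\tilde\chi_z$ be a rescaled cutoff equal to $1$ on $B(z,3\rho)$ and supported in $B(z,4\rho)$.

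If $v$ is supported in $\bar B$, then $\langle v,g\rangle_{\mathcal H}$ is the $L^2$ pairing of $v$ with $\tilde\chi_zG$. Friedrichs' inequality gives $\sum_l(\rho^{-1}+|l|)^{2s}|v[l]|^2\lesssim\|v\|_{\mathcal H}^2$. Thus
$$\|\Pi_Bg\|_{\mathcal H}^2\lesssim\sum_l(\rho^{-1}+|l|)^{-2s}\,\big|(\tilde\chi_zG)[l]\big|^2 .$$
Parseval's identity in $z$ gives
$$\int|(\tilde\chi_zG)[l]|^2dz=\sum_j|\tilde\chi_0[l-j]|^2|G[j]|^2.$$
Next, $\rho^{-1}+|j|\le(\rho^{-1}+|l|)(1+\rho|l-j|)$, and by scaling $\sum_l(1+\rho|l|)^{2s}|\tilde\chi_0[l]|^2\lesssim\rho^d$. Combining these,
$$\int\|\Pi_Bg\|_{\mathcal H}^2\,dz\lesssim\rho^d\sum_j\min\{\rho^{2s},\sigma_j\}\,\frac{|g[j]|^2}{\sigma_j^2}.$$
Apply this to $g=R_X$ and to $g=\sigma_ke_k$, and use (4):
$$\int F(X)\,dz\lesssim\rho^d\big(\mathcal E(X)+\min\{\rho^{2s},\sigma_k\}\big).$$
Translating $X$ translates $R_X$ and multiplies it by a phase, so $\mathbb EF(X)$ does not depend on $z$. Lemma 2 finishes the proof. ∎

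Let $m=\lceil\nu\rceil+1$. For fixed $z$, let $\mathcal F$ be the $\sigma$-field generated by those of the $m$ nearest neighbors of $z$ in $X$ that lie in $B(z,h)$.

**Proposition 1.** *Let $X$ be a sample of size between $n-3$ and $n$. Then*
$$\mathbb E\big[4^{\nu J}\Delta(z,X)\mid\mathcal F\big]\lesssim h^{2s+d}\omega_k,\qquad\mathbb E|R_X(z)|^2\lesssim h^{4s}.$$

*Proof.* For $j<j_*$, let $D_j=B(z,\rho_j)$ and $Z_j=X\setminus D_j$. With $\ell$ taken at radius $\rho_j$, define
$$\Phi_j=\ell_{Z_j}(R_{Z_j})^2\,\mathbf 1\{Z_j\text{ surrounds }(z,\rho_j)\}.$$
On $\{J=j\}$, monotonicity and Lemma 3(i) give
$$\Delta(z,X)\le\mathcal E(Z_j)-\mathcal E(X\cup z)\lesssim\Phi_j.$$
Lemma 3 also gives $\mathbb E\Phi_j\lesssim\rho_j^{2s+d}\omega_k$ for a sample of any size $N\ge n/4$.

Let $\phi_j(M)$ be the mean of $\Phi_j$ when $Z_j$ consists of $M$ uniform points outside $D_j$. Fix $n/4\le M\le n$, and draw uniform points until $M$ of them have fallen outside $D_j$. The number that fall inside has mean $O(2^{jd})$. By Markov's inequality and the pigeonhole principle, the stopping time takes some value $N\ge M$ with probability $\gtrsim2^{-jd}$. A sample of that size has exactly $M$ points outside $D_j$ with at least this probability. Therefore
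$$\phi_j(M)\lesssim2^{jd}\rho_j^{2s+d}\omega_k .$$

The points in $D_j$ determine $\mathcal F$, the event $\{J\ge j\}$ and the number $|Z_j|$. Given these points, $Z_j$ is uniform outside $D_j$. Hence
$$\mathbb E\big[\Phi_j\mathbf 1\{J\ge j,\ |Z_j|\ge n/4\}\mid\mathcal F\big]\lesssim2^{jd}\rho_j^{2s+d}\omega_k\;\mathbb P(J\ge j\mid\mathcal F).$$
Given $\mathcal F$, the remaining points are i.i.d. uniform outside a ball around $z$ of radius at most $h$. So (5) also holds conditionally on $\mathcal F$. Multiplying by $4^{\nu j}$ and summing over $j$ gives $O(h^{2s+d}\omega_k)$.

It remains to consider the event that $J=j_*$ or that fewer than $n/4$ points lie outside $B(z,1/16)$. Its conditional probability is $O(e^{-cn})$. On it, $4^{\nu J}\Delta\lesssim h^{-2\nu}\sigma_k\lesssim h^{-2\nu}\omega_k$, so it contributes $O(h^{2s+d}\omega_k)$.

The second claim follows from $|R_X(z)|^2=P\Delta\lesssim h^{2\nu}4^{\nu J}\Delta$. ∎

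### A.4 Close inputs

Let $t_1\le\dots\le t_m$ be the distances from $z$ to its nearest neighbors, divided by $h$ and capped at $1$. By a union bound over the identities of the neighbors, their joint law is dominated by $C\pi^{\otimes m}$. Here $\pi$ is the measure $t^{d-1}dt$ on $(0,1)$ plus a unit atom at $1$. Note that $\pi([0,u])\le2u^d$ for all $u>0$.

For $l\le m$, start from $\psi((x-z)/(t_lh))$. For each $j<l$ with $t_j<1$, multiply by the affine function of slope $1/(t_jh)$ that equals $1$ at $z$ and $0$ at the $j$-th neighbor. The product equals $1$ at $z$ and vanishes on $X$. By scaling, its norm is $O\big((t_lh)^{-\nu}\prod_{j<l}t_l/t_j\big)$. Thus
$$C_X(z,z)^{1/2}\gtrsim h^\nu\,t_1\cdots t_{l-1}\,t_l^{\nu-l+1}.\tag{6}$$

In each case we now choose an $\mathcal F$-measurable $A\in(0,1]$ with $C_X(z,z)\gtrsim h^{2\nu}A^2$. Except in the last case, $A$ is the product in (6) with $l=\lceil\nu\rceil$.

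- **$d\ge3$.** Here $A\ge t_1\cdots t_l$, so $\mathbb EA^{-2}\lesssim1$.
- **$d\le2$ and $\alpha<2$.** Here $A=t_1^\nu$ with $2\nu<d$, so $\mathbb EA^{-2}\lesssim1$.
- **$d=1$ and $1<\nu<2$.** Here $\mathbb P(A\le u)\lesssim u\int t_2^{1-\nu}\pi(dt_2)\lesssim u$.
- **$d=1$ and $\nu\ge2$.** Here $A\ge t_1\cdots t_l$, so $\mathbb P(A\le u)\lesssim u\log^{l-1}(e/u)$.
- **$d=2$ and $\nu>1$.** This case needs a second test function, described next.

Suppose $t_2<1$, and let $\vartheta$ be the angle at $z$ between the first two neighbors. It is uniform given the distances. The line through these two neighbors lies at distance at least $t_1h|\sin\vartheta|/2$ from $z$. With $l=m$, replace the first two affine factors by a single factor vanishing on that line. This gives (6) with $t_2$ replaced by $t_m|\sin\vartheta|$.

Take the geometric mean of (6) and this variant, with weights $3/4$ and $1/4$. Since $t_2\le t_j\le1$ for $j\ge2$, we may choose
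$$A=t_1\,|\sin\vartheta|^{1/4}\prod_{j=2}^mt_j^{1-1/(4m)}.$$
If $t_2=1$, take $A=t_1$. The function $(A/t_1)^{-2}$ is integrable in the remaining variables, so $\mathbb P(A\le u)\lesssim u^2$.

*Conclusion.* By (3),
$$|q_{X\cup z}(z)|^2\lesssim h^{-2\nu}\max\{A,\sqrt\lambda\,h^{-\nu}\}^{-2}\,\Delta(z,X).\tag{7}$$
Let $A_i$ be the value of $A$ at $x_i$ relative to the other inputs. For a threshold $u_0$, put $\Omega=\{\min_iA_i\ge u_0\}$ and $u_1=\max\{u_0,\sqrt\lambda\,h^{-\nu}\}$. Since $h^{2s+d-2\nu}=n^{-2}$, Proposition 1 and (7) give
$$\mathbb E[V_k\mathbf 1_\Omega]\lesssim\frac{\omega_k}n\,\mathbb E\max\{A,u_1\}^{-2}\le\frac{\omega_k}n\Big(1+2\int_{u_1}^1\frac{\mathbb P(A\le u)}{u^3}\,du\Big).$$

In the first two cases, take $u_0=0$. Otherwise take $u_0=c_\eta n^{-1/d}$, divided by $\log^{\lceil\nu\rceil}n$ when $d=1$ and $\nu\ge2$. For small $c_\eta$, a union bound gives $\mathbb P(\Omega)\ge1-\eta$. The tail estimates above bound the bracket by $C_\eta\bar\Gamma$. ∎

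## B Proof of Theorem 1(b): Lower bound on the noise

Taking $u=e_k$ in (1) gives
$$\sum_ie_k(x_i)\overline{q_X(x_i)}=1-\mathcal E(X)/\sigma_k.$$
If $|k|\le c/h$ with $c$ small, Lemma 2 shows that the right side is at least $1/2$ with probability at least $1/2$. Cauchy–Schwarz then gives $V_k\ge1/(4n)$. This proves the claim whenever $\Gamma$ is bounded.

From now on, $d\le2$, $\nu>1$ and $|k|\le1/h$.

### B.1 The gradient at an input

**Lemma 4.** *For a sample $X'=\{x_1,\dots,x_{n-1}\}$,*
$$\mathbb P\big(|\partial_1R_{X'}(x_1)|\ge ch^{2s-1}\big)\ge c.$$

*Proof.* Let $Z$ be a sample of size $n-3$. Independently, let $z$ and $\xi$ be uniform on the torus, and let $z'$ be uniform on $B(z,\eta h)$. The constant $\eta\le1$ is chosen in Step 3. We compare the effect of inserting $z'$ with that of inserting $\xi$.

*Step 1: $R_Z(z)$ is not small.* Split the torus into at least $2n$ equal cubes of side $\asymp h$. At least half of them contain no point of $Z$. Put a rescaled copy of $\psi$ in each empty cube, and let $u$ be $e_k$ times their sum.

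Then $u[k]\gtrsim1$. The derivatives of $u$ of order $j$ are $O(h^{-j})$, so $\|u\|_Z=\|u\|_{\mathcal H}\lesssim h^{-s}$ by interpolation. Hence $\|R_Z\|_{L^1}\ge\mathcal E(Z)\gtrsim h^{2s}$. Proposition 1 and the Paley–Zygmund inequality give constants $c_1,p_0>0$ with
$$\mathbb P\big(|R_Z(z)|\ge c_1h^{2s}\big)\ge p_0.$$

*Step 2: the weight of $z'$ is not small.* Choose constants $J_0$ and $\eta_0\le1$ so that the event
$$\mathcal A=\{J(z,Z)\le J_0,\ Z\cap B(z,\eta_0h)=\emptyset\}$$
has probability at least $1-p_0/8$. Write $q=q_{Z\cup\{z,z'\}}$. By (2),
$$R_Z(z)=q(z)P(z,Z)+q(z')C_Z(z,z').$$
On $\mathcal A$, both $P(z,Z)$ and $|C_Z(z,z')|$ are $O(h^{2\nu})$, by Lemma 1. So $\max\{|q(z)|,|q(z')|\}\ge c_2h^d$ with probability at least $7p_0/8$. The pair $(z,z')$ is exchangeable and independent of $Z$. Therefore
$$\mathbb P\big(\mathcal A,\ |q(z')|\ge c_2h^d\big)\ge 7p_0/16-p_0/8=5p_0/16.$$

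*Step 3: inserting $z'$ changes the gradient.* Let $G$ be the real function that represents $u\mapsto\partial_1u(z)$ in $\langle\cdot,\cdot\rangle_{Z\cup z}$. For any new point $y$, (2) gives
$$\partial_1R_{Z\cup\{z,y\}}(z)=\partial_1R_{Z\cup z}(z)-q_{Z\cup\{z,y\}}(y)\,G(y).\tag{8}$$
On $\mathcal A$ we have $\|G\|_{Z\cup z}\asymp h^{\nu-1}$. The upper bound is Lemma 1. The lower bound follows by testing with $(x-z)_1\psi((x-z)/(\eta_0h))$, which vanishes on $Z\cup z$.

It follows that $\partial_1G(z)=\|G\|_{Z\cup z}^2\asymp h^{2\nu-2}$. By the Hölder bound in Lemma 1, we can fix $\eta\le\eta_0$ so that $\partial_1G\gtrsim h^{2\nu-2}$ throughout $B(z,\eta h)$.

On each chord of this ball parallel to the first axis, the set $\{|G|\le\epsilon h^{2\nu-1}\}$ then has length $O(\epsilon h)$. For a small constant $\epsilon$, the point $z'$ falls in this set with conditional probability at most $p_0/16$. So, with probability at least $p_0/4$, the event $\mathcal A$ holds and
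$$|q(z')G(z')|\ge c_3h^{2s-1}.$$

*Step 4: inserting $\xi$ does not.* By (7) and Proposition 1, $q_{Z\cup\{z,\xi\}}(\xi)=O_P(h^d)$. On $\mathcal A$, Lemma 2 gives
$$\mathbb E_\xi|G(\xi)|\le S_Z\|G\|_{Z\cup z}=O_P(h^{s+\nu-1}).$$
For $y=\xi$, the last term in (8) is therefore $O_P(h^{2s-1+d/2})$ on $\mathcal A$.

*Step 5: conclusion.* With probability at least $p_0/8$, the event $\mathcal A$ holds and the values of (8) at $y=z'$ and $y=\xi$ differ by at least $c_3h^{2s-1}/2$. So for one of these two choices of $y$,
$$\mathbb P\big(\mathcal A,\ |\partial_1R_{Z\cup\{z,y\}}(z)|\ge c_3h^{2s-1}/4\big)\ge p_0/16.$$
If the choice is $\xi$, we are done, because $Z\cup\{z,\xi\}$ is a sample of size $n-1$.

If the choice is $z'$, sum over the $n-2$ disjoint events that $x_j$ is the only other point in $B(x_1,\eta h)$. The probability in the lemma is then at least $(n-2)\,|B(0,\eta h)|\,p_0/16\gtrsim1$. ∎

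### B.2 Summing over close pairs

Let $X'$ be as in Lemma 4, and now let $Z=X'\setminus\{x_1\}$. Take $\ell$ centered at $x_1$, at any radius $\rho_j$ with $j$ bounded. By (2)–(4), Lemma 2 and Proposition 1,
$$\ell_Z(R_{X'})\le\ell_Z(R_Z)+C\Delta(x_1,Z)^{1/2}=O_P(h^{s+d/2}).$$
Combine this with (5) and Lemmas 1 and 4. For suitable constants, the following hold together with probability $\gtrsim1$:

- $|\nabla R_{X'}(x_1)|\ge ch^{2s-1}$;
- $J(x_1,Z)\le C$;
- $Z\cap B(x_1,ch)=\emptyset$;
- $[\nabla R_{X'}]_{C^\theta(B(x_1,h))}\le Ch^{2s-1-\theta}$.

Work on this event. For a unit vector $v$ and $t\le1$,
$$|R_{X'}(x_1+thv)-R_{X'}(x_1-thv)|\ge2th\,|v\cdot\nabla R_{X'}(x_1)|-Ct^{1+\theta}h^{2s}.$$
So there is a constant $\eta_1>0$ with the following property. For each $t\le\eta_1$, a fixed fraction of the directions $v$ give a point $y=x_1+thv$ with $|R_{X'}(y)|\gtrsim th^{2s}$. We take $\eta_1$ small enough that $x_1$ is the nearest neighbor of $y$.

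Lemma 1 gives, for every $u$,
$$|u(y)|\le|u(x_1)|+th\sup_{B(x_1,h)}|\nabla u|\lesssim(\sqrt\lambda+th^\nu)\|u\|_{X'}.$$
Hence $P(y,X')\lesssim t^2h^{2\nu}$ for $t\ge\delta$. By (3), the points $y$ above satisfy
$$|q_{X'\cup y}(y)|\ge\frac{c_4}{nt}.\tag{9}$$

Return to the full sample $X$, and put $t_{ij}=|x_i-x_j|/h$. Let $I_{ij}$ indicate that $x_j$ is the nearest neighbor of $x_i$, that $\delta\le t_{ij}\le\eta_1$, and that $|q_X(x_i)|\ge c_4/(nt_{ij})$. Set $U=\sum_{i\ne j}I_{ij}t_{ij}^{-2}$. Then $V_k\ge c_4^2U/n^2$.

We may assume $\delta\le\eta_1/2$, since otherwise $\Gamma$ is bounded. By (9) and exchangeability,
$$\mathbb EU\gtrsim n\int_\delta^{\eta_1}t^{d-3}\,dt\gtrsim n\Gamma .$$
On the other hand, $U\le\sum_{i\ne j}t_{ij}^{-2}\mathbf 1\{\delta\le t_{ij}\le1\}$. On the torus, the terms belonging to distinct unordered pairs are pairwise independent. Using $n\delta^d\ge1$, we get
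$$\mathbb EU^2\lesssim(n\Gamma)^2+n\delta^{d-4}\le(n\Gamma)^2+n^2\delta^{2d-4}\lesssim(n\Gamma)^2 .$$
The Paley–Zygmund inequality gives $\mathbb P(U\ge cn\Gamma)\ge c$, which proves Theorem 1(b). ∎

## C Decay rates under source and capacity conditions

### C.1 Scaling law of the teacher: Proof of Theorem 2

Let $\bar f=\sum_if_*(x_i)L_i$. Split $f_*=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ contains the frequencies $|l|\le1/h$. Since $2\alpha r>1$,
$$\|f_{\rm lo}\|_{\mathcal H}^2\lesssim\sum_{|l|\le1/h}\langle l\rangle^{2s-2d}\lesssim\frac{h^{-2s}}n,\qquad\|f_{\rm hi}\|_{L^2}^2\lesssim n^{-2\alpha r}=o(1/n).$$
So the event $\Omega'=\{\sum_if_{\rm hi}(x_i)^2\le1\}$ has probability $1-o(1)$.

Apply (1) to $f_{\rm lo}$, and Cauchy–Schwarz to $\sum_if_{\rm hi}(x_i)\overline{q_X(x_i)}$. On $\Omega'$ this gives
$$|\bar f[k]-\beta_k|^2\lesssim V_k+\frac{h^{-2s}}n\min\{S_X^2,\sigma_k\}+|f_{\rm hi}[k]|^2.\tag{10}$$
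The teacher's error at frequency $k$ is $\mathcal R_k=|\bar f[k]-\beta_k|^2+\tau^2V_k$. By Theorem 1(a) and Lemma 2,
$$\mathbb E[\mathcal R_k\mathbf 1_{\Omega\cap\Omega'}]\le C_\eta\big(\bar\Gamma\omega_k/n+|f_{\rm hi}[k]|^2\big).\tag{11}$$
Since $\sum_k\omega_k\lesssim n$, Markov's inequality gives $\mathcal R_{\mathsf t}=\sum_k\mathcal R_k=O_P(\bar\Gamma)$.

For the lower bound we use an elementary fact. If finitely many events each have probability at least $c$, then with probability at least $c/2$, a fraction at least $c/2$ of them occur. Apply this to the events of Theorem 1(b), of which there are $\asymp n$. It gives $\mathcal R_{\mathsf t}\ge\tau^2\sum_kV_k\gtrsim\Gamma$ with probability $\gtrsim1$. ∎

### C.2 Scaling law of the student: Proof of Theorem 3

**Upper bound.** Let $\mu=\lambda_{\mathsf s}/n_{\mathsf s}$, and let $T$ be the multiplier with symbol $\sigma_k$. Write $f=\hat f_{\mathsf t}$ and $f_\mu=T(T+\mu)^{-1}f$. Assumption 1 gives
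$$\mathcal N:=\sum_k\frac{\sigma_k}{\sigma_k+\mu}\lesssim\mu^{-1/\alpha},\qquad\sum_k\frac{\mu^2|\beta_k|^2}{(\sigma_k+\mu)^2}\lesssim\mu^{2r}.$$
By (11),
$$\mathbb E\big[\|f_\mu-f_*\|_{L^2}^2\mid X\big]\lesssim\mu^{2r}+\sum_k\frac{\sigma_k^2\,\mathcal R_k}{(\sigma_k+\mu)^2}=O_P\Big(\mu^{2r}+\frac{\mu^{-1/\alpha}\bar\Gamma}n+\frac1n\Big).$$

We bound the student's sampling error by the standard operator argument of Caponnetto and De Vito (2007). Let $x_j'$ be the student's inputs, $K_x=K(\cdot,x)$, and $\hat T=n_{\mathsf s}^{-1}\sum_jK_{x_j'}\otimes K_{x_j'}$ on $\mathcal H$. Then
$$\hat f_{\mathsf s}-f_\mu=(\hat T+\mu)^{-1}\zeta,\qquad\zeta=\frac1{n_{\mathsf s}}\sum_j(f-f_\mu)(x_j')K_{x_j'}-\mu f_\mu .$$
Given $f$, the vector $\zeta$ is centered. Also $\|(T+\mu)^{-1/2}K_x\|_{\mathcal H}^2=\mathcal N$ for every $x$. Hence
$$\mathbb E\|(T+\mu)^{-1/2}\zeta\|_{\mathcal H}^2\le\mathcal N\|f\|_{L^2}^2/n_{\mathsf s}.$$

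Let $\mathcal G$ be the event that $(T+\mu)^{-1/2}(\hat T-T)(T+\mu)^{-1/2}$ has Hilbert–Schmidt norm at most $1/2$. On $\mathcal G$,
$$\|\hat f_{\mathsf s}-f_\mu\|_{L^2}\le2\|(T+\mu)^{-1/2}\zeta\|_{\mathcal H}.$$

An average of $N$ independent centered Hilbert-space vectors of norm at most $b$ has norm above $t$ with probability at most $2e^{-Nt^2/(2b^2)}$ (Pinelis, 1994). Thus $\mathbb P(\mathcal G^c\mid x_j')\le2e^{-cn_{\mathsf s}/\mathcal N^2}$ for each $j$. This is smaller than any power of $n$, because $\mathcal N^2\lesssim n^{2/(1+2\alpha r)}$ and $2\alpha r>1$.

On $\mathcal G^c$, use $\|f_\mu\|_{L^2}\le\|f\|_{L^2}$ and $\mu\|\hat f_{\mathsf s}\|_{\mathcal H}^2\le n_{\mathsf s}^{-1}\sum_jf(x_j')^2$. Altogether,
$$\mathbb E\big[\|\hat f_{\mathsf s}-f_\mu\|_{L^2}^2\mid f\big]\lesssim\mu^{-1/\alpha}\|f\|_{L^2}^2/n .$$
By Theorem 2, $\mathbb E[\|f\|_{L^2}^2\mid X]=O_P(\bar\Gamma)$. The choice $\mu=(\bar\Gamma/n)^{\alpha/(1+2\alpha r)}$ now gives part (a).

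**Lower bound.** Apply Jensen's inequality to the student's randomness, and then minimize over each $\kappa_k$:
$$\mathcal R_{\mathsf s}\ge\sum_k\Big(|\kappa_k\bar f[k]-\beta_k|^2+\tau^2|\kappa_k|^2V_k\Big)\ge\sum_k\frac{|\beta_k|^2\,\tau^2V_k}{|\bar f[k]|^2+\tau^2V_k}.$$
The right side does not depend on the student.

Keep only the frequencies with $|k|^d\le(n/\Gamma)^{1/(1+2\alpha r)}$. Since $1\le\Gamma\le n$, there are $\asymp(n/\Gamma)^{1/(1+2\alpha r)}$ of them. Each satisfies $|k|\le c/h$ and $|\beta_k|^2\gtrsim\Gamma/n$.

For each such $k$, consider the event
$$\Omega'\cap\{S_X\le Ch^s\}\cap\{V_k\ge c\Gamma/n\}.$$
For large $C$, it has probability $\gtrsim1$ by Theorem 1(b) and Lemma 2. On it, (10) gives $|\bar f[k]|^2\lesssim|\beta_k|^2+V_k$. The $k$-th term of the sum is then $\gtrsim\min\{|\beta_k|^2,V_k\}\gtrsim\Gamma/n$.

By the elementary fact in Appendix C.1, a fixed fraction of these events occur with probability $\gtrsim1$. Summing over them gives $\mathcal R_{\mathsf s}\gtrsim(\Gamma/n)^{\gamma_*}$. ∎

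### C.3 Finite widths

RFRR of width $p$ is kernel ridge regression with the empirical kernel $K_p$. By Assumption 1, $\mathbb E|K_p(x,x')-K(x,x')|^2\lesssim1/p$ for all $x,x'$.

**Teacher.** With probability $1-O(1/n)$, the teacher's inputs are $n^{-3/d}$-separated. The entry $(K(X,X)^{-1})_{ii}$ is the least squared $\mathcal H$-norm of a function equal to $1$ at $x_i$ and to $0$ at the other inputs. A rescaled copy of $\psi$ therefore shows that $\|K(X,X)^{-1}\|\lesssim n^{1+6\nu/d}$.

For $p_{\mathsf t}\ge n^{C_0}$, the resolvent identity and Markov's inequality give
$$\sum_i\|L_i^{(p_{\mathsf t})}-L_i\|_{L^2}^2\le n^{-4}$$
with probability $1-o(1)$. The sequences $(V_k^{1/2})_k$ and $(\bar f[k])_k$ then change by $O(n^{-3/2})$ in $\ell_2$. This is negligible in Appendices C.1 and C.2, where the relevant scale is at least $n^{-1/2}$.

**Student.** In Theorem 3(a) we have $\lambda_{\mathsf s}\ge n^{1-\alpha}$, so both resolvents have norm at most $n^{\alpha-1}$. By the resolvent identity, the finite-width student and the kernel student differ in mean square by at most $n_{\mathsf s}^C\|f\|_{L^2}^2/p_{\mathsf s}$. This is negligible for $p_{\mathsf s}\ge n_{\mathsf s}^{C_0}$. ∎
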